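# Identification for Gaussian Channels Whose Noise Color Is Known Only to the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic identification under a peak constraint over Gaussian channels with colored noise and well-conditioned inter-symbol interference of sublinear memory. The noise covariance has uniformly random eigenvectors and a spectrum from an arbitrary class with polynomially bounded range. Only the receiver learns the covariance. We determine the outage capacity in the scale $2^{(n\log n)R}$ for every such class, with a strong converse. It can lie strictly below the sphere-packing rate, which is the smallest log-determinant in the class. The loss is at most $1/4$, and this constant is sharp. For example, every spectrum in $[n^{-\mu},n^{\mu/2}]$ with unit determinant supports rate $1/2$ on its own. The capacity of the whole class is $\frac12-\frac{\mu}{2}\ln\frac32$ for $\mu\le\frac13$, and it falls to $(1+e^{-2})/4\approx0.284$ for $\mu\ge2$. The converse shows that one codeword can be imitated by a mixture of others, even when all pairwise Mahalanobis distances are large.

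## I. Introduction

In identification [1], the receiver selects one message and has to decide only whether it was sent. With a deterministic encoder, Gaussian channels support $2^{(n\log n)R}$ such messages [2]. For white noise, a distance test achieves $R=1/4$, while sphere packing limits the rate to $1/2$. Galaxy codes reached $3/8$ [3]. Colomer, Deppe, Boche and Winter then attained $1/2$ with nested spheres and projection tests, using a code that does not depend on the channel parameters [4]. Huffmann and Boche obtained capacity $1/2$ for a broad family of Gaussian noise processes with memory [5]. Linear, inter-symbol interference (ISI) and multi-antenna channels are treated in [6]–[8]. As far as we know, the converses in all these works compare two codewords at a time.

Salariseddigh and Deppe [9] let the noise eigenvalues range over $[n^{-\mu},n^{\mu/2}]$ and allowed $n^\kappa$ ISI taps. For $\kappa+\mu<1/2$ they bounded the capacity between $(1-2\kappa-2\mu)/4$ and $1+\kappa+\mu/2$. Their scheme uses the covariance matrix only in its Mahalanobis decoder. The codebook depends on the range of the spectrum, but not on its shape or on the eigenvectors. We ask how far a scheme with this property can be improved. In message transmission, such universality is essentially free: one codebook serves all channels whose log-determinant exceeds the rate [10], [11].

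We show that identification behaves differently, and we find the exact cost when the eigenvectors are uniformly random. Universal *packings* still exist up to the smallest log-determinant, and the Mahalanobis test comes within $1/4$ of that rate. But the last $1/4$, which [4] recovers for white noise, can in general be recovered only in part. For unit-determinant noise with $\mu\ge2$, the recoverable fraction is exactly $e^{-2}$.

The achievability proof combines the tests of [4] and [9]. The main contribution is the converse. Its ingredients include tree regularization and energy estimates from projection theory [12], [13], and the decomposition of a measure into Gaussian posteriors known as stochastic localization [14], [15].

### A. Notations

We write $\log$ for the binary and $\ln$ for the natural logarithm, and $x_+=\max\{x,0\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and total variation distance is $d_{\rm TV}$. The standard Gaussian measure on $\mathbb R^d$ is $\mathcal N_d$, and $\varphi$ denotes a standard Gaussian density. Positive constants $c,C$ may change between lines and never depend on $n$.

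### B. Organization

Section II gives the model. Section III states the results and proves the capacity formula. Section IV discusses consequences, and Section V concludes. The main converse lemma and the evaluations of the formula are proved in the appendices.

## II. System Model and Coding Preliminaries

### A. Colored Gaussian Channel

The input $\mathbf x\in[-P_{\max},P_{\max}]^n$ produces
$$\mathbf Y=\mathbf H\mathbf x+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma).$$
Here $\mathbf H$ is the $\bar n\times n$ convolution matrix of an impulse response $\mathbf h=(h_k)_{k=0}^{K-1}$, and $\bar n=n+K-1$.

We say that a noise eigenvalue $n^{1-2\alpha}$ has *level* $\alpha$. Unit variance is level $1/2$, and the range $[n^{-\mu},n^{\mu/2}]$ corresponds to the levels $[\frac12-\frac\mu4,\frac12+\frac\mu2]$. A *spectrum* is a boundedly supported probability distribution $\nu$ of levels. Its tail function is
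$$F_\nu(t)=\nu([t,\infty)).$$
At block length $n$, split $\nu$ into $\bar n$ consecutive parts of equal mass, and let $\alpha_1\ge\dots\ge\alpha_{\bar n}$ be their means. This preserves the mean level, and
$$\big|\#\{i:\alpha_i\ge t\}-\bar nF_\nu(t)\big|\le1\quad\text{for all }t.\tag{1}$$
The covariance matrix is
$$\boldsymbol\Sigma=\mathbf U\,\mathrm{diag}(n^{1-2\alpha_i})\,\mathbf U^T,$$
where $\mathbf U$ is a Haar-distributed orthogonal matrix, drawn once for the block. The receiver knows $\mathbf h$ and $\boldsymbol\Sigma$. About the noise, the transmitter knows only a class $\mathcal F$ containing $\nu$. Our results are the same whether or not it knows $\mathbf h$.

### B. Identification Coding

**Definition 1 (Identifiable codebook).** A codebook $\{\mathbf c_1,\dots,\mathbf c_M\}\subset[-P_{\max},P_{\max}]^n$ is *$(e_1,e_2)$-identifiable* for $(\mathbf h,\boldsymbol\Sigma)$ if there are regions $\mathbb D_i\subset\mathbb R^{\bar n}$ with
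$$\Pr(\mathbf Y\notin\mathbb D_i\mid\mathbf c_i)\le e_1,\qquad \Pr(\mathbf Y\in\mathbb D_i\mid\mathbf c_j)\le e_2\qquad\text{for all }i\ne j.$$
The *outage probability* $P_{\rm out}(\nu)$ is the probability over $\mathbf U$ that the codebook is not identifiable.

**Definition 2 (Outage capacity).** Fix $e_0\in(0,1)$. A rate $R$ is *achievable* if, for all $e_1,e_2>0$ and all large $n$, some codebook with $M\ge2^{(n\log n)R}$ has $P_{\rm out}(\nu)\le e_0$ for every $\nu\in\mathcal F$. The supremum of the achievable rates is $\mathbb C_{\rm I}(\mathcal F)$.

## III. Identification Capacity for a Class of Spectra

### A. Main Results

We impose the following conditions, with constants independent of $n$.

- **C1 (Stability):** $\sum_k|h_k|\le L$, and $K\le n^\kappa$ for some $\kappa<1$.
- **C2 (Frequency response):** $|\sum_kh_ke^{-\mathrm i\omega k}|\ge H_{\min}>0$ for all $\omega$.
- **C3 (Spectra):** $\mathcal F$ is a nonempty set of spectra supported in one interval $[a,b]$, where $b>0$.

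Conditions C1 and C2 give $H_{\min}\|\mathbf x\|\le\|\mathbf H\mathbf x\|\le L\|\mathbf x\|$ and $\|\mathbf H\mathbf x\|_\infty\le L\|\mathbf x\|_\infty$.

A *rate profile* is a nondecreasing 1-Lipschitz function $r$ on $[0,\infty)$ with $r(0)=0$. It describes a codebook that has about $n^{nr(t)}$ distinct words when its symbols are rounded to precision $n^{-t}$.

**Definition 3 (Admissible profile).** A profile $r$ is *admissible* for $\mathcal F$ if, for every $\nu\in\mathcal F$ and every $t>0$ at which $r$ is differentiable, at least one of the following holds:
$$r'(t)\le F_\nu(t),\tag{2}$$
$$r(t+u)-r(t)\le\int_t^{t+u}F_\nu\big(s+\tfrac14\big)\,ds\quad\text{for some }u>0.\tag{3}$$
Admissible profiles are constant on $[b,\infty)$. Let $V(\mathcal F)$ be the supremum of $r(\infty)$ over them.

Condition (2) will correspond to projection tests, and condition (3) to the Mahalanobis test.

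**Theorem 1.** Under C1–C3, for every $e_0\in(0,1)$,
$$\mathbb C_{\rm I}(\mathcal F)=V(\mathcal F).$$
More precisely:

1. For $R<V(\mathcal F)$, there are $c>0$ and, for all large $n$, codebooks of rate at least $R$, independent of $\mathbf h$, with $e_1=e_2=n^{-c}$ and $\sup_\nu P_{\rm out}(\nu)\le2^{-cn\log n}$.
2. For $R>V(\mathcal F)$ and fixed $e_1+e_2<1$, every sequence of codebooks of rate at least $R$ has $\sup_\nu P_{\rm out}(\nu)\to1$.

We compare this with the log-determinant rate
$$R_{\det}(\nu)=\lim_{n\to\infty}\frac{\log\det(\mathbf I+n\boldsymbol\Sigma^{-1})}{2n\log n}=\int_0^\infty F_\nu(t)\,dt .$$

**Corollary 1.** Under C1–C3,
$$\max\Big\{\int_0^\infty\inf_{\nu}F_\nu(t)\,dt,\ \ \inf_{\nu}R_{\det}(\nu)-\tfrac14\Big\}\le\mathbb C_{\rm I}(\mathcal F)\le\inf_{\nu}R_{\det}(\nu).$$
In particular, $\mathbb C_{\rm I}(\{\nu\})=R_{\det}(\nu)$. If $b-a\le1/4$, then $\mathbb C_{\rm I}(\mathcal F)=\int_0^\infty\inf_\nu F_\nu(t)\,dt$.

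The formula can be solved when the transmitter knows the range and the determinant of the covariance.

**Theorem 2.** Assume C1 and C2. Let $\mathcal F$ consist of all spectra on $[a,b]$ with mean $\bar\alpha$, where $a_+\le\bar\alpha<b$. Then
$$\mathbb C_{\rm I}(\mathcal F)=\bar\alpha-\int_{a_+}^{\bar\alpha}\exp\Big(-\int_t^{\bar\alpha}\max\Big\{4,\frac1{b-s}\Big\}ds\Big)dt.\tag{4}$$
In particular, for eigenvalues in $[n^{-\mu},n^{\mu/2}]$ and $\det\boldsymbol\Sigma=1$,
$$\mathbb C_{\rm I}=\begin{cases}\frac12-\frac\mu2\ln\frac32,&0\le\mu\le\frac13,\\[2pt] \frac12-\frac\mu2\big(1-e^{1-3\mu}-\ln(2\mu)\big),&\frac13\le\mu\le\frac12,\\[2pt] \frac14\big(1+e^{-\min\{\mu,2\}}\big),&\mu\ge\frac12.\end{cases}\tag{5}$$

Subsections III-B and III-C prove the two parts of Theorem 1. Corollary 1 and Theorem 2 are derived in Appendix D.

### B. Achievability

All estimates in this subsection are uniform in $\nu\in\mathcal F$ and in $\mathbf h$. The first lemma is a grid version of the nested spheres of [4], obtained by Behrend's pigeonhole argument [16].

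**Lemma 1.** For positive integers $d,J$ and $q\ge2$, there is a set $\mathbb A\subset q^{-J}\mathbb Z^d\cap[0,1)^d$ of size at least $(q/C)^{dJ}q^{-2J}$, with $C$ absolute, that has the following property. Each $\mathbf x\in\mathbb A$ has *test vectors* $\mathbf f_1,\dots,\mathbf f_J$ of norm at most one with
$$\max_j\langle\mathbf f_j,\mathbf x-\mathbf x'\rangle\ge\sqrt d\,q^{-J-1}\quad\text{for all }\mathbf x'\in\mathbb A\setminus\{\mathbf x\}.$$

*Proof.* A ball of radius $3\sqrt d$ contains at most $C^d$ integer points. Hence $\{0,\dots,q-1\}^d$ has a $3\sqrt d$-separated subset of size at least $(q/C)^d$. With digits $\mathbf z_j$ from this subset, form
$$\mathbf x=\sum_{j=1}^Jq^{-j}\mathbf z_j,\qquad\mathbf s_j=\sum_{i=j}^Jq^{j-i}\mathbf z_i\in[0,q)^d.$$
Let $\mathbb A$ be a largest class on which all the integers $\lfloor\|\mathbf s_j\|^2/d\rfloor$ are constant. There are at most $q^{2J}$ classes.

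If $\mathbf x,\mathbf x'\in\mathbb A$ first differ in digit $j$, then $\mathbf x-\mathbf x'=q^{-j}(\mathbf s_j-\mathbf s_j')$ and $\|\mathbf s_j-\mathbf s'_j\|\ge2\sqrt d$. Therefore
$$2\langle\mathbf s_j,\mathbf s_j-\mathbf s_j'\rangle=\|\mathbf s_j-\mathbf s_j'\|^2+\|\mathbf s_j\|^2-\|\mathbf s'_j\|^2\ge3d.$$
Take $\mathbf f_j=\mathbf s_j/(q\sqrt d)$. ∎

**Lemma 2.** For $\mathbf v\in\mathbb R^{\bar n}$ and $\mathbf B=\mathrm{diag}(B_i)$,
$$\Pr\big(\|\mathbf B\mathbf U^T\mathbf v\|\le1\big)\le2^{\bar n/2}\prod_i\big(1+B_i^2\|\mathbf v\|^2\big)^{-1/2}.$$

*Proof.* Assume $\mathbf v\ne\mathbf0$. Put $\mathbf A=(\mathbf I+\|\mathbf v\|^2\mathbf B^2)^{1/2}$ and $\mathbf u=\mathbf U^T\mathbf v/\|\mathbf v\|$. Computing the volume of $\{\|\mathbf A\mathbf x\|\le1\}$ in polar coordinates gives $\mathbb E\|\mathbf A\mathbf u\|^{-\bar n}=1/\det\mathbf A$. On the event in question, $\|\mathbf A\mathbf u\|^2\le2$. Apply Markov's inequality. ∎

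**Codebook Construction.** Fix an admissible $r$ and $\varepsilon\in(0,1/4)$. By Egorov's theorem, there are $u_0\in(0,1)$ and a set $\mathbb T\subset(u_0,b)$ of measure at least $b-\varepsilon$, consisting of points of differentiability, such that
$$|r(t+u)-r(t)-r'(t)u|\le\varepsilon|u|\qquad(t\in\mathbb T,\ |u|\le u_0).\tag{6}$$
Put $\delta=\varepsilon^2u_0$ and $\ell_0=\lceil b/\delta\rceil$. For $1\le\ell\le\ell_0$, let $\Delta_\ell$ be the average slope of $r$ on $I_\ell=[\ell\delta,(\ell+1)\delta)$. Set $p_\ell=(\Delta_\ell-4\varepsilon)_+$ if $I_\ell$ meets $\mathbb T$, and $p_\ell=0$ otherwise.

**Lemma 3.** For each $\nu\in\mathcal F$ and each $\ell$ with $p_\ell>0$, either
$$p_\ell\le F_\nu(\ell\delta)-2\varepsilon,\tag{7}$$
or there is $\ell'\in\{\ell,\dots,\ell_0\}$ with
$$\delta\sum_{j=\ell}^{\ell'}p_j\le\int_{\ell\delta}^{\ell'\delta}F_\nu\big(s+\tfrac14\big)ds-2\delta.\tag{8}$$

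*Proof.* Choose $t\in I_\ell\cap\mathbb T$. By (6), $|\Delta_\ell-r'(t)|\le\varepsilon$, so $r'(t)\ge p_\ell+3\varepsilon$. If $r'(t)\le F_\nu(t)+\varepsilon$, then (7) follows.

Otherwise (3) holds for some $u$, and we may assume $t+u\le b$. The increment $\Gamma=r(t+u)-r(t)$ satisfies $\Gamma\le uF_\nu(t)<u(r'(t)-\varepsilon)$. By (6), this forces $u>u_0$, and hence $\Gamma\ge2\varepsilon u_0$. Choose $\ell'$ with $t+u\in I_{\ell'}$. Since $p_j\le(1-4\varepsilon)\Delta_j$, the left side of (8) is at most
$$(1-4\varepsilon)(\Gamma+2\delta)\le\Gamma-6\delta.$$
The integral in (8) is at least $\Gamma-\delta$. ∎

Set $J=\lceil1/\varepsilon\rceil$, $\gamma=\delta/(J+2)$, $q=\lfloor n^\gamma\rfloor$ and $d_\ell=\lfloor p_\ell n\rfloor$. Let $\mathbb V_\ell\subset\mathbb R^n$ be the span of the first $d_\ell$ coordinates. Take $\mathbb A_\ell\subset\mathbb V_\ell$ from Lemma 1, with $\mathbb A_\ell=\{\mathbf0\}$ if $p_\ell=0$. The codewords are
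$$\mathbf c=\frac{P_{\max}}2\sum_{\ell=1}^{\ell_0}n^{-(\ell-1)\delta}\mathbf x_\ell,\qquad\mathbf x_\ell\in\mathbb A_\ell.$$
They satisfy the peak constraint for large $n$.

Write $\rho_\ell=n^{1/2-\ell\delta}$. If $\mathbf c$ and $\mathbf c'$ first differ in layer $\ell$, then one of the test vectors $\mathbf f$ of $\mathbf x_\ell$ satisfies
$$\mathbf c-\mathbf c'=\mathbf v+\mathbf e,\qquad\mathbf v\in\mathbb V_\ell,\qquad\langle\mathbf f,\mathbf v\rangle\ge cn^\gamma\rho_\ell,\qquad\|\mathbf e\|\le C\rho_\ell,\tag{9}$$
where $\mathbf v$ comes from layer $\ell$ and $\mathbf e$ from the later layers. In particular, the codewords are distinct.

**Rate Analysis.** By Lemma 1, the rate is asymptotically at least
$$\frac J{J+2}\,\delta\sum_\ell p_\ell\ge\frac J{J+2}\big(r(\infty)-\delta-\varepsilon-4\varepsilon(b+\delta)\big).$$
This tends to $r(\infty)$ as $\varepsilon\to0$.

**Outage Analysis.** Fix $\nu$. Call a layer with $p_\ell>0$ a *projection layer* if (7) holds, and a *distance layer* otherwise.

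For a projection layer, let $\boldsymbol\Pi$ project onto the eigenvectors of level at least $\ell\delta$. Its rank is at least $d_\ell+\varepsilon n$. We require
$$\|\boldsymbol\Pi\mathbf H\mathbf v\|\ge n^{-\gamma/2}\|\mathbf v\|\quad\text{for all }\mathbf v\in\mathbb V_\ell.\tag{10}$$
Fix an $n^{-\gamma/2}$-net of the unit sphere of $\mathbb V_\ell$ with at most $(3n^{\gamma/2})^{d_\ell}$ points. If (10) fails, some net point has $\|\boldsymbol\Pi\mathbf H\mathbf v\|\le(1+L)n^{-\gamma/2}$. By Lemma 2 and the union bound, this has probability at most $C^nn^{-\gamma\varepsilon n/2}$.

For a distance layer, we require
$$\|\boldsymbol\Sigma^{-1/2}\mathbf H(\mathbf c-\mathbf c')\|\ge n^{1/4+\gamma}\quad\text{whenever }\mathbf c,\mathbf c'\text{ first differ in layer }\ell.\tag{11}$$
Take $\ell'$ from (8), and let $\mathbf v'$ be the contribution of layers $\ell,\dots,\ell'$ to $\mathbf c-\mathbf c'$. Then $\|\mathbf v'\|\ge\rho_\ell$, and the remainder has norm at most $C\rho_{\ell'}$. Because the layers lie on grids, the number of possible $\mathbf v'$ is at most
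$$\prod_{j=\ell}^{\ell'}(2q^J)^{d_j}\le C^nn^{n\delta\sum_{j=\ell}^{\ell'}p_j}.$$
Put $B_i=\min\{n^{\alpha_i-3/4-\gamma},1/\rho_{\ell'}\}$. A failure of (11) implies $\|\mathbf B\mathbf U^T\mathbf H\mathbf v'\|\le C$. For fixed $\mathbf v'$, Lemma 2 bounds the probability of this event by $C^nn^{-S}$, where, by (1),
$$S=\sum_i\big(\min\{\alpha_i-\tfrac14-\gamma,\ell'\delta\}-\ell\delta\big)_+\ge n\Big(\int_{\ell\delta}^{\ell'\delta}F_\nu\big(s+\tfrac14\big)ds-\gamma\Big)-C.$$
By (8) and the union bound, (11) fails with probability at most $C^nn^{-\delta n}$.

Thus (10) and (11) hold for all the relevant layers, except with probability $2^{-cn\log n}$. Assume from now on that they hold.

**Decoding.** Let $\mathbf f$ be a test vector of a projection layer $\ell$. By (10), there is $\tilde{\mathbf f}$ in the range of $\boldsymbol\Pi$ with $\|\tilde{\mathbf f}\|\le n^{\gamma/2}$ and $\langle\tilde{\mathbf f},\mathbf H\mathbf v\rangle=\langle\mathbf f,\mathbf v\rangle$ for all $\mathbf v\in\mathbb V_\ell$. The variance of $\langle\tilde{\mathbf f},\mathbf Z\rangle$ is at most $n^\gamma\rho_\ell^2$. The decoder accepts $\mathbf c$ if
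$$\|\boldsymbol\Sigma^{-1/2}(\mathbf y-\mathbf H\mathbf c)\|^2\le\bar n+n^{1/2+\gamma}$$
and if $|\langle\tilde{\mathbf f},\mathbf y-\mathbf H\mathbf c\rangle|\le n^{3\gamma/4}\rho_\ell$ for every test vector of every projection layer of $\mathbf c$.

**Type I.** There are at most $1+J\ell_0$ tests. By Chebyshev's inequality, each rejects the transmitted word with probability $O(n^{-\gamma/2})$.

**Type II.** Suppose $\mathbf c'$ is sent and first differs from $\mathbf c$ in layer $\ell$. For a projection layer, (9) shows that one projection statistic has mean of magnitude at least $(cn^\gamma-Cn^{\gamma/2})\rho_\ell$. For a distance layer, the Mahalanobis statistic has mean $\bar n+D^2$ and variance $2\bar n+4D^2$, with $D\ge n^{1/4+\gamma}$. In both cases, Chebyshev's inequality bounds the acceptance probability by $O(n^{-\gamma})$. This proves part 1 of Theorem 1. ∎

### C. Upper Bound (Converse Proof)

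The next lemma concerns a point set rich enough to fill a random linear image of its ambient space. It says that a typical point can be imitated by the others, up to a shift along a random subspace.

**Lemma 4.** Fix $\eta\in(0,1/2]$, and put $m=\lfloor\eta\bar n\rfloor$ and $\theta=n^{-1/2-\eta}$. For each $n$, let $\mathbf X$ be a finitely supported random vector in $\mathbb R^{\bar n}$ with $\|\mathbf X\|\le1/2$, and let $\mathbf X'$ be an independent copy. Let $m\le d\le\bar n$ and $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $n^{2\eta}\le\lambda_i\le n^{b+1}$. Suppose that for every $A>0$ there is $\zeta>0$ such that, for large $n$,
$$\mathbb E\Big[\mathbf 1\{\|\mathbf X-\mathbf X'\|\le\zeta\}\prod_{i=1}^d\min\{\lambda_i,\|\mathbf X-\mathbf X'\|^{-1}\}\Big]\le e^{-An}.\tag{12}$$
Independently of $\mathbf X$ and of each other, draw a $d\times\bar n$ standard Gaussian matrix $\mathbf G$ and a uniform $m$-dimensional subspace $E\subset\mathbb R^d$. Then, with probability $1-o(1)$ over $(\mathbf G,\mathbf X,E)$, there are $\mathbf e\in E$ and a distribution $\pi$ on the support points other than $\mathbf X$ such that
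$$d_{\rm TV}\Big(\mathcal N(\boldsymbol\Lambda\mathbf G\mathbf X+\mathbf e,\theta^{-1}\mathbf I),\ \sum_{\mathbf x}\pi(\mathbf x)\,\mathcal N(\boldsymbol\Lambda\mathbf G\mathbf x,\theta^{-1}\mathbf I)\Big)\le Cn^{-\eta/2}.\tag{13}$$

*Proof.* See Appendices A–C. ∎

Suppose part 2 of Theorem 1 fails. Then, along a subsequence, there are codebooks of rate at least $R>V(\mathcal F)$ with $\sup_\nu P_{\rm out}(\nu)$ bounded away from one. We will find a spectrum for which the outage probability tends to one along a further subsequence.

**Profile of the Codebook.** The convolved words $\mathbf H\mathbf c_i$ lie in a cube of side $4LP_{\max}$, which we subdivide dyadically. Each codebook is identifiable for some covariance matrix. Since $e_1+e_2<1$, its Mahalanobis distances for that matrix are bounded below by a constant. Thus $\|\mathbf H(\mathbf c_i-\mathbf c_j)\|\ge cn^{1/2-b}$ for $i\ne j$, and a cube of generation $\lceil(b+1)\log n\rceil$ contains at most one word.

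We prune the tree of occupied cubes from this generation upward. At each step, group the parents by $\lfloor\log(\text{number of children})\rfloor$ and keep the group containing the most words. Then delete children until their number is the corresponding power of two. A step retains at least a fraction $1/(2\bar n+2)$ of the words, so $\log M$ decreases by $O(\log^2n)$ in total.

Afterwards, every occupied cube of generation $j-1$ has exactly $2^{\beta_j}$ occupied children, with $0\le\beta_j\le\bar n$. Define a rate profile by linear interpolation of
$$r_n\Big(\frac j{\log n}\Big)=\frac{\beta_1+\dots+\beta_j}{\bar n\log n}.$$
These profiles are constant beyond $b+2$. By Arzelà–Ascoli, a subsequence converges uniformly to a profile $r$ with $r(\infty)\ge R$.

This profile is not admissible. Hence there are $\nu\in\mathcal F$ and $t>0$ such that, with $F=F_\nu$,
$$r'(t)>F(t),\qquad r(t+u)-r(t)>\int_t^{t+u}F\big(s+\tfrac14\big)ds\quad\text{for all }u>0.\tag{14}$$

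**Selection of a Cluster.** Choose $p$ with $F(t)<p<r'(t)\le1$. Choose $u_0\in(0,1)$ with $r(t+u)-r(t)>pu$ for $0<u\le2u_0$. Let $t_n=j_n/\log n$ minimize $r_n(s)-ps$ over the multiples $s$ of $1/\log n$ in $[t,t+2u_0]$. The limiting function has its unique minimum at $t$, so $t_n\to t$. For large $n$, therefore,
$$r_n(t_n+u)-r_n(t_n)\ge pu\qquad\text{whenever }u=j/\log n\le u_0.\tag{15}$$

Both sides of the second inequality in (14) are continuous and eventually constant. Their difference is thus at least some $\Delta>0$ for all $u\ge u_0$. Since $F$ is left-continuous, we can fix $\eta>0$ with
$$F(t-\eta)+3\eta\le p,\qquad(b+4)\eta<\Delta.$$
Put $k=\lfloor(F(t-\eta)+\eta)\bar n\rfloor$, $m=\lfloor\eta\bar n\rfloor$ and $d=k+m\le(p-\eta)\bar n$. By (1), $\alpha_i<t-\eta$ for $i>k$. Define $\lambda_i=n^{u_i}$, where
$$u_i=\begin{cases}(\alpha_i-t-\frac14)_++2\eta,&1\le i\le k,\\ b+2\eta,&k<i\le d.\end{cases}$$
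The last $m$ indices are auxiliary observations, which we will discard later. By (1), uniformly in $u$,
$$\frac1{\bar n}\sum_{i=1}^d\min\{u,u_i\}\le\min\Big\{(p-\eta)u,\ \int_t^{t+u}F\big(s+\tfrac14\big)ds+(b+3)\eta+o(1)\Big\}.$$
Use (15) for $u\le u_0$, and uniform convergence for $u\ge u_0$. For large $n$ and all $u=j/\log n\ge0$, we obtain
$$r_n(t_n+u)-r_n(t_n)\ge\frac1{\bar n}\sum_{i=1}^d\min\{u,u_i\}+\eta\min\{u,u_0\}.\tag{16}$$

Take an occupied cube of generation $j_n$. Its diameter is $\varrho=n^{1/2-t+o(1)}$. Let $\mathbf X$ be a uniformly chosen retained word in this cube, minus the center of the cube, divided by $\varrho$. Then $\|\mathbf X\|\le1/2$.

A ball of radius $2^{-j}\varrho$ meets at most $C^n$ cubes of generation $j_n+j$. Each occupied one has probability $n^{-\bar n(r_n(t_n+u)-r_n(t_n))}$, where $u=j/\log n$. Hence (16) gives
$$\Pr\big(\|\mathbf X-\mathbf X'\|\le2^{-j}\big)\prod_{i=1}^d\min\{\lambda_i,2^j\}\le C^n2^{-\eta n\min\{j,\,u_0\log n\}}.$$
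For $\zeta=2^{-j_0}$, split the expectation in (12) into $O(\log n)$ dyadic shells and one innermost ball of radius at most $n^{-b-1}$. The last estimate bounds the total by $(C2^{-\eta j_0})^n$ for large $n$, with $C$ independent of $j_0$. Taking $j_0$ large proves (12), so Lemma 4 applies.

**Reduction to the Actual Channel.** Call $\mathbf X$ *imitated* over a channel if its output law is within $o(1)$ in total variation of the output law under $\pi$. Imitation is preserved by any further processing of the output.

Let $\mathbf P$ be a $k\times d$ matrix, determined by $E$, with orthonormal rows and kernel $E$. Applying $\mathbf P$ in (13) removes the shift $\mathbf e$. Take a singular value decomposition $\mathbf P\boldsymbol\Lambda=\mathbf O_1\mathbf S\mathbf O_2$, where $\mathbf S$ is $k\times k$ with nonincreasing diagonal. The $m$ auxiliary entries of $\boldsymbol\Lambda$ are its largest, so Cauchy interlacing gives $S_{ii}\ge\lambda_i$ for $i\le k$. The matrix $\mathbf G'=\mathbf O_2\mathbf G$ is standard Gaussian. With probability $1-o(1)$, $\mathbf X$ is therefore imitated over the channel
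$$\mathbf x\mapsto\mathcal N(\sqrt\theta\,\mathbf S\mathbf G'\mathbf x,\mathbf I_k).\tag{17}$$

Gram–Schmidt orthogonalization gives $\mathbf G'=\mathbf T\mathbf Q$, with $\mathbf T$ lower triangular and the rows of $\mathbf Q$ a uniform orthonormal $k$-frame. Complete $\mathbf Q$ at random to $\mathbf U^T$. Then $\mathbf U$ is Haar-distributed. The least singular value of $\mathbf G'$ is at least $\sqrt{\bar n}-\sqrt k-s$ except with probability $e^{-s^2/2}$ [17]. Since $k\le p\bar n$ and $p<1$, we have $\|\mathbf T^{-1}\|\le Cn^{-1/2}$ with probability $1-o(1)$.

Let $\mathbf D=\mathrm{diag}(n^{\alpha_i-1/2})_{i\le k}$. After subtracting the center of the cube and whitening in the basis $\mathbf U$, the first $k$ actual outputs have law $\mathcal N(\varrho\mathbf D\mathbf Q\mathbf x,\mathbf I_k)$. We factor
$$\varrho\mathbf D\mathbf Q=\mathbf A\cdot\sqrt\theta\,\mathbf S\mathbf G',\qquad\mathbf A=\varrho\,(\mathbf D\mathbf T^{-1}\mathbf D^{-1})(\theta^{-1/2}\mathbf D\mathbf S^{-1}).$$
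The diagonal of $\mathbf D$ is nonincreasing and $\mathbf T^{-1}$ is lower triangular. So $\mathbf D\mathbf T^{-1}\mathbf D^{-1}$ is the entrywise product of $\mathbf T^{-1}$ with the matrix $(n^{-|\alpha_i-\alpha_j|})_{i,j}$. That matrix is positive semidefinite with unit diagonal. By Schur's theorem [18], entrywise multiplication by such a matrix does not increase the operator norm. Consequently,
$$\|\mathbf A\|\le n^{1/2-t+o(1)}\cdot Cn^{-1/2}\cdot n^{t-3\eta/2}\le1$$
for large $n$. The first $k$ actual outputs can thus be produced from (17) by applying $\mathbf A$ and adding independent noise of covariance $\mathbf I-\mathbf A\mathbf A^T$.

In the remaining whitened coordinates, the signal has norm at most $\varrho n^{t-\eta-1/2}=o(1)$. Replacing these coordinates by pure noise changes every output law by $o(1)$.

Hence, with probability $1-o(1)$ over $\mathbf U$, some codeword is imitated by a mixture of other codewords over the actual channel. A valid decoding region for it would have probability at least $1-e_1$ under that word and at most $e_2$ under the mixture. This is impossible for large $n$. Thus $P_{\rm out}(\nu)\to1$, the desired contradiction. ∎

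## IV. Interpretation of the Capacity Formula

**Two spectra already cause a loss.** Let $0<\mu\le1/2$. Take white noise together with the spectrum that has half its eigenvalues at $n^{\mu/2}$ and half at $n^{-\mu/2}$. Each has capacity $1/2$. By Corollary 1, the pair has capacity $\frac12-\frac\mu8$. The universality over white-noise channels found in [4] therefore does not extend to the spectral range of [9].

**The constant $1/4$ is sharp.** With $a=0$ and $b=\bar\alpha+1/4$, every spectrum in Theorem 2 has capacity $\bar\alpha$. The class has capacity
$$\bar\alpha-\tfrac14+\tfrac14e^{-4\bar\alpha}.$$
The Mahalanobis test alone achieves $\bar\alpha-\frac14$ when this is positive. Indeed, in Section III-B take $p_\ell=1$ for $\ell\delta\le\bar\alpha-\frac14-3\delta$, and $p_\ell=0$ otherwise. Every nonzero layer then satisfies (8) with $\ell'=\ell_0$. For large $\bar\alpha$, the decoding rule of [9] is thus nearly optimal on this class.

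**Minimum distance cannot prove the converse.** Take instead $p_\ell=1$ for $\ell\delta\le\inf_\nu R_{\det}(\nu)-3\delta$, and $p_\ell=0$ otherwise. Then (8) holds with $1/4$ replaced by $0$. The proof of (11), with the same replacement, shows that all Mahalanobis distances are at least $n^\gamma$, except with probability $2^{-cn\log n}$. So codebooks of rate close to $\inf_\nu R_{\det}(\nu)$ can have every *pair* of words distinguishable.

**Other eigenvectors.** Without ISI, every rate below $V(\mathcal F)$ can be achieved simultaneously for any prescribed list of $2^{o(n\log n)}$ covariance matrices with spectra in $\mathcal F$ and arbitrary eigenvectors. To see this, rotate the codebook at random and apply the union bound to part 1 of Theorem 1. The rotated words lie in a ball of radius $P_{\max}\sqrt n$, which is covered by $C^n$ translates of the input cube. Keep the words in the fullest translate and shift them into the input cube.

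**Dependence on $\kappa$ and $\mu$.** The bounds of [9] leave open whether the capacity is monotone in these parameters. In the present model, under C1 and C2, it does not depend on $\kappa$. For unit determinant, (5) is strictly decreasing on $0\le\mu\le2$ and constant afterwards.

## V. Conclusions

For uniformly random noise eigenvectors known only to the receiver, we have determined the outage identification capacity of every class of spectra with a common polynomial range. Projection tests and the Mahalanobis test together are optimal. Ignorance of the spectrum can cost a rate arbitrarily close to $1/4$, although it costs nothing for packing.

The converse uses the randomness of the eigenvectors. It does not cover classes of stationary noise, whose eigenvectors are approximately known to the transmitter. The capacity of such classes remains open.

## Appendix A. Fisher Information of the Random Image

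We work under the hypotheses of Lemma 4. Put $\mathbf W=\boldsymbol\Lambda\mathbf G\mathbf X$ and $\mathbf Y_\tau=\mathbf W+\tau^{-1/2}\mathbf Z$, where from now on $\mathbf Z\sim\mathcal N_d$ is independent of everything else. Let $p_\tau$ be the density of $\mathbf Y_\tau$ given $\mathbf G$, and set
$$\Phi(\tau)=\mathbb E\|\nabla\ln p_\tau(\mathbf Y_\tau)\|^2.$$

**Lemma 5.** Uniformly in $\tau\in[1,2]$, we have $\Phi(\tau)\le Cn^{1-2\eta/3}$. Moreover, the posterior given $(\mathbf G,\mathbf Y_\tau)$ assigns the true $\mathbf X$ an expected mass of at most $3e^{-n}$.

*Proof.* Replacing $\lambda_i$ by $\sqrt\tau\lambda_i$ changes the left side of (12) by a factor of at most $2^{d/2}$. It therefore suffices to treat $\tau=1$, and we drop the subscript.

Let $S\subset\{1,\dots,d\}$, and draw $\tilde{\mathbf X}$ from the posterior given $(\mathbf G,\mathbf Y_S)$. We claim that for some constant $\zeta>0$, independent of $S$,
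$$\Pr\big(\|\tilde{\mathbf X}-\mathbf X\|\le\zeta\big)\le3e^{-n}.\tag{18}$$
Let $p_S$ be the density of $\mathbf Y_S$ given $\mathbf G$, and let $q_S$ be the density of $\mathcal N(\mathbf0,\mathrm{diag}(\lambda_i^2)_{i\in S})$. The ratio $q_S(\mathbf Y_S)/p_S(\mathbf Y_S)$ has mean one, so it exceeds $e^n$ with probability at most $e^{-n}$. Given $\mathbf X$, the variables $Y_i/\lambda_i$ are independent centered Gaussians of variance at most one. Their squares sum to at most $Cn$, except with probability $e^{-n}$. Outside these two events,
$$p_S(\mathbf Y_S)\ge C^{-n}\prod_{i\in S}\lambda_i^{-1}.$$
Let $\mathbf g_i$ be the rows of $\mathbf G$. By Bayes' rule, the probability in (18) is at most
$$2e^{-n}+C^n\,\mathbb E\Big[\mathbf 1\{\|\mathbf X-\mathbf X'\|\le\zeta\}\prod_{i\in S}\lambda_i\varphi\big(Z_i+\lambda_i\langle\mathbf g_i,\mathbf X-\mathbf X'\rangle\big)\Big].$$
Given $\mathbf X,\mathbf X'$, the factors are independent. The $i$th has mean
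$$\frac{\lambda_i}{\sqrt{2\pi(2+\lambda_i^2\|\mathbf X-\mathbf X'\|^2)}}\le\min\{\lambda_i,\|\mathbf X-\mathbf X'\|^{-1}\}.$$
These minima are at least one, so we may extend the product to all $i$. Now (12) gives (18). Taking $S=\{1,\dots,d\}$ proves the second assertion of the lemma.

For the first assertion, fix $i$, write $\lambda=\lambda_i$, and let $S$ contain all the other indices. Let $f$ be the conditional density of $Y_i$ given $(\mathbf G,\mathbf Y_S)$. Then
$$\partial_i\ln p(\mathbf Y)=\frac{f'(Y_i)}{f(Y_i)}=-\mathbb E[Z_i\mid\mathbf G,\mathbf Y].$$
By Jensen's inequality, this score has fourth moment at most $3$.

The posterior given $(\mathbf G,\mathbf Y_S)$ is independent of $\mathbf g_i$, and $\mathbf X,\tilde{\mathbf X}$ are two independent samples from it. Plancherel's identity, averaging over $\mathbf g_i$, and (18) give
$$\mathbb E\int f'^2=\frac1{2\pi}\mathbb E\int\omega^2e^{-\omega^2(1+\lambda^2\|\mathbf X-\tilde{\mathbf X}\|^2/2)}d\omega\le(\lambda\zeta)^{-3}+3e^{-n}\le C\lambda^{-3}.$$
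The event $f(Y_i)\ge\lambda^{-2}$ therefore contributes at most $C/\lambda$ to the second moment of the score. The complementary event has probability at most
$$2\lambda^{4/3}\cdot\lambda^{-2}+\Pr(|Y_i|>\lambda^{4/3})\le3\lambda^{-2/3}.$$
By Cauchy–Schwarz, it contributes at most $3\lambda^{-1/3}$. Summing over $i$ and using $\lambda_i\ge n^{2\eta}$ completes the proof. ∎

## Appendix B. Random Subspaces Meet Sets of Small Measure

Klartag and Regev [19] used hypercontractivity to study how random subspaces sample a set. We need only a nonempty intersection, for which we give a direct argument. It uses the following consequence of Nelson's inequality [20]: standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'$ that are jointly Gaussian with cross-covariance $\rho\mathbf I$, $0\le\rho\le1$, satisfy
$$\Pr(\boldsymbol\xi\in B,\ \boldsymbol\xi'\in B)\le\mathcal N_d(B)^{2/(1+\rho)}.\tag{19}$$

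**Lemma 6.** Let $B\subset\mathbb R^d$ be closed, with $\mathcal N_d(B)\ge e^{-s}$ and $s\ge1$. A uniform $m$-dimensional subspace misses $B$ with probability at most $Cs/m$, where $C$ is absolute.

*Proof.* Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be independent standard Gaussian vectors. Define the increasing Borel sets
$$B_j=\{\mathbf x:\mathrm{span}(\mathbf x,\boldsymbol\xi_1,\dots,\boldsymbol\xi_j)\cap B\ne\emptyset\}\supset B.$$
Condition on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_j$, and suppose that $w=\mathcal N_d(B_j)<1/e$. Choose $\phi\in(0,\pi/2)$ with $\sin^2\phi=1/\ln(1/w)$. The set
$$B'=\{\mathbf x:\mathbf x\cos\phi+\boldsymbol\xi_{j+1}\sin\phi\in B_j\}$$
is contained in $B_{j+1}$, and $\mathbb E\,\mathcal N_d(B')=w$. Applying (19) with $\rho=\cos\phi$ and with $\rho=\sin^2\phi$ gives
$$\mathbb E\,\mathcal N_d(B'\cap B_j)\le e^{-1/4}w,\qquad\mathbb E\big[\mathcal N_d(B')^2\big]\le e^2w^2.$$
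Thus $\mathcal N_d(B'\setminus B_j)$ has mean at least $w/5$ and second moment at most $e^2w^2$. By the Paley–Zygmund inequality, $\mathcal N_d(B_{j+1})\ge1.1w$ with conditional probability at least $1/800$.

The measure never decreases, so it reaches $1/e$ after $O(s)$ steps in expectation. From then on, each step has conditional probability at least $1/e$ of giving $\boldsymbol\xi_{j+1}\in B_j$. That event means that $\mathrm{span}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j+1})$ meets $B$. The expected number of vectors needed is therefore $O(s)$, and Markov's inequality finishes the proof. ∎

## Appendix C. Proof of Lemma 4

We show that posterior distributions imitate their own means, and that these means fill a set large enough for Lemma 6.

Let $\hat{\mathbf w}(\mathbf y)=\mathbb E[\mathbf W\mid\mathbf G,\mathbf Y_\tau=\mathbf y]$, let $\mathbf J(\mathbf y)$ be its Jacobian, and let $\mathcal E(\tau)=\mathbb E\|\mathbf W-\hat{\mathbf w}(\mathbf Y_\tau)\|^2$. We use the standard identities [21], [22], with information in nats:
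$$\hat{\mathbf w}(\mathbf y)=\mathbf y+\tau^{-1}\nabla\ln p_\tau(\mathbf y),\qquad\mathbf J=\tau\,\mathrm{Cov}(\mathbf W\mid\mathbf G,\mathbf Y_\tau),\qquad\tau^2\mathcal E(\tau)=\tau d-\Phi(\tau),$$
$$\mathcal E'(\tau)=-\mathbb E\|\mathrm{Cov}(\mathbf W\mid\mathbf G,\mathbf Y_\tau)\|_F^2,\qquad\frac{\partial}{\partial\tau}I(\mathbf W;\mathbf Y_\tau\mid\mathbf G)=\frac{\mathcal E(\tau)}2.$$
They give $\mathbb E\|\mathbf I-\mathbf J\|_F^2=d-2\tau\mathcal E-\tau^2\mathcal E'=\Phi'(\tau)$. By Lemma 5,
$$\int_1^2\mathbb E\|\mathbf I-\mathbf J(\mathbf Y_\tau)\|_F^2\,d\tau\le\Phi(2)\le Cn^{1-2\eta/3}.\tag{20}$$

**Imitating the Posterior Mean.** Let $\pi_{\mathbf y}$ be the posterior of $\mathbf X$. Let $\mathcal D(\mathbf y)$ be the relative entropy of $\sum_{\mathbf x}\pi_{\mathbf y}(\mathbf x)\mathcal N(\boldsymbol\Lambda\mathbf G\mathbf x,\theta^{-1}\mathbf I)$ with respect to $\mathcal N(\hat{\mathbf w}(\mathbf y),\theta^{-1}\mathbf I)$.

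The average divergence of the components of a mixture from a fixed law equals the mutual information plus the divergence of the mixture from that law. Also, independent observations of precisions $\tau$ and $\theta$ are equivalent to one of precision $\tau+\theta$. Hence
$$\mathbb E\mathcal D(\mathbf Y_\tau)=\frac\theta2\mathcal E(\tau)-\big[I(\mathbf W;\mathbf Y_{\tau+\theta}\mid\mathbf G)-I(\mathbf W;\mathbf Y_\tau\mid\mathbf G)\big]=\frac12\int_0^\theta\big(\mathcal E(\tau)-\mathcal E(\tau+s)\big)ds.$$
Since $\mathcal E$ is nonnegative and nonincreasing with $\mathcal E(1)\le d$,
$$\int_1^2\mathbb E\mathcal D(\mathbf Y_\tau)\,d\tau\le\frac{\theta^2d}4\le Cn^{-2\eta}.\tag{21}$$

Fix $\tau\in[1,2]$ at which the integrands in (20) and (21) are both at most three times the stated bounds. Given $(\mathbf G,\mathbf X)$, call $\mathbf z$ *good* if $\|\mathbf z\|\le2\sqrt n$ and $\mathbf y=\mathbf W+\tau^{-1/2}\mathbf z$ satisfies
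$$\|\hat{\mathbf w}(\mathbf y)-\mathbf y\|\le n^{1/2-\eta/4},\quad\|\mathbf I-\mathbf J(\mathbf y)\|_F\le n^{1/2-\eta/4},\quad\mathcal D(\mathbf y)\le n^{-\eta},\quad\pi_{\mathbf y}(\mathbf X)\le n^{-\eta}.$$
By Lemma 5, the choice of $\tau$ and Markov's inequality, $\mathbf Z$ is good with probability $1-o(1)$. So, with probability $1-o(1)$ over $(\mathbf G,\mathbf X)$, the compact set $\Omega$ of good vectors has $\mathcal N_d(\Omega)\ge1/2$. Fix such a pair.

**Measure of the Posterior Means.** With $\mathbf y$ as above, define
$$\Psi(\mathbf z)=\mathbf z+(1-n^{-1})\sqrt\tau\,\big(\hat{\mathbf w}(\mathbf y)-\mathbf y\big).$$
Its Jacobian $n^{-1}\mathbf I+(1-n^{-1})\mathbf J$ is positive definite everywhere, so $\Psi$ is injective. Concavity of the logarithm gives
$$\ln\big(n^{-1}+(1-n^{-1})x\big)\ge-(1-x)_+\ln n\qquad(x\ge0).$$
On $\Omega$, the log-determinant of the Jacobian is therefore at least
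$$-\sqrt d\,\|\mathbf I-\mathbf J\|_F\ln n\ge-Cn^{1-\eta/4}\ln n.$$
Also $\|\Psi(\mathbf z)\|^2\le\|\mathbf z\|^2+Cn^{1-\eta/4}$ on $\Omega$. Changing variables yields
$$\mathcal N_d(\Psi(\Omega))\ge\tfrac12\exp\big(-Cn^{1-\eta/4}\ln n\big)=e^{-o(n)}.$$

**Meeting the Subspace.** By Lemma 6, with probability $1-o(1)$ the subspace $E$ contains $\Psi(\mathbf z)$ for some good $\mathbf z$. Put $\mathbf e=\tau^{-1/2}\Psi(\mathbf z)\in E$. Then
$$\|\mathbf W+\mathbf e-\hat{\mathbf w}(\mathbf y)\|=n^{-1}\|\hat{\mathbf w}(\mathbf y)-\mathbf y\|\le n^{-1/2}.$$
Let $\pi$ be $\pi_{\mathbf y}$ conditioned on avoiding $\mathbf X$. This changes the mixture by at most $n^{-\eta}$ in total variation. Pinsker's inequality and $\mathcal D(\mathbf y)\le n^{-\eta}$ now give (13). ∎

## Appendix D. Proofs of Corollary 1 and Theorem 2

**Lemma 7.** Let $g$ be Lipschitz on $[0,b]$. Suppose that for almost every $t$ with $g'(t)>0$ there is $t'\in(t,b]$ with $g(t')\le g(t)$. Then $g(b)\le g(0)$.

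*Proof.* The function $g_*(t)=\min_{[t,b]}g$ is Lipschitz and nondecreasing. Suppose both functions are differentiable at $t$ and $g_*'(t)>0$. Then $g(t)=g_*(t)<g(t')$ for all $t'>t$, and $g'(t)\ge g_*'(t)>0$. By hypothesis, such $t$ form a null set. Hence $g(b)=g_*(b)=g_*(0)\le g(0)$. ∎

**Proof of Corollary 1.** The profile $r(t)=\int_0^t\inf_\nu F_\nu$ satisfies (2) wherever it is differentiable. Next, let
$$R=\inf_\nu\int_0^\infty F_\nu\big(s+\tfrac14\big)ds\ge\inf_\nu R_{\det}(\nu)-\tfrac14.$$
Since $F_\nu\le1$, the profile $\min\{t,R\}$ satisfies (3) for large $u$. This proves both lower bounds. For the upper bound, apply Lemma 7 to $g(t)=r(t)-\int_0^tF_\nu$, with $r$ admissible.

Finally, let $b-a\le1/4$. For $t\le a$, condition (2) is automatic. For $t>a$, the integral in (3) vanishes, so (3) forces $r'(t)=0$. Thus admissibility reduces to (2). ∎

**Proof of Theorem 2.** Let $\psi(t)$ be the exponential in (4), and put $b_0=b-1/4$. Define the concave profile $r_*$ whose slope $p_*$ equals $1$ on $(0,a_+)$, equals $1-\psi$ on $(a_+,\bar\alpha)$, and vanishes afterwards. For $a_+<t<\bar\alpha$,
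$$p_*(t)=\frac{\bar\alpha-t}{b-t}\quad\text{if }t\ge b_0,\qquad r_*(b_0)-r_*(t)=\bar\alpha-t-\frac{p_*(t)}4\quad\text{if }t<b_0.\tag{22}$$
The first identity is direct. The two sides of the second agree at $\min\{b_0,\bar\alpha\}$, and they have the same derivative because $\psi'=4\psi$ below that point.

*The profile $r_*$ is admissible.* Only $a_+<t<\bar\alpha$ needs checking. Every $\nu\in\mathcal F$ satisfies
$$\bar\alpha-t\le\int_t^bF_\nu\le(b-t)F_\nu(t).$$
For $t\ge b_0$, this gives (2). If $t<b_0$ and (2) fails, then
$$\int_t^{b_0}F_\nu\big(s+\tfrac14\big)ds\ge\bar\alpha-t-\frac{F_\nu(t)}4\ge r_*(b_0)-r_*(t),$$
which is (3).

*The profile $r_*$ is optimal.* Let $r$ be admissible. We verify the hypothesis of Lemma 7 for $g=r-r_*$. Suppose $r'(t)>p_*(t)$ and $t\notin\{a_+,\bar\alpha\}$. Then $t>a_+$, since $r'\le1$. Admissibility for the point mass at $\bar\alpha$ excludes $t>\bar\alpha$.

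If $b_0\le t<\bar\alpha$, use the spectrum of mean $\bar\alpha$ supported on $\{t-\varepsilon,b\}$. The integral in (3) vanishes, so (2) must hold. Letting $\varepsilon\to0$ gives $r'(t)\le p_*(t)$, a contradiction.

It remains to treat $a_+<t<\min\{b_0,\bar\alpha\}$. Put
$$w=\frac{r_*(b_0)-r_*(t)}{b_0-t}\le p_*(t).$$
Choose $p\in(p_*(t),r'(t))$ so close to $p_*(t)$ that $\varepsilon=(p-p_*(t))/(4(1-p))$ is less than $t-a$. Let $\nu$ have masses $1-p$, $p-w$ and $w$ at $t-\varepsilon$, $t+\frac14$ and $b$, respectively. By (22), its mean is $\bar\alpha$.

Since $F_\nu(t)=p<r'(t)$, condition (3) holds. Its right side equals $w\min\{u,b_0-t\}$, so we may take $u\le b_0-t$. By the concavity of $r_*$,
$$r(t+u)-r(t)\le wu\le r_*(t+u)-r_*(t).$$
Lemma 7 now gives $r(b)\le r_*(b)$. Thus $V(\mathcal F)=r_*(b)$, which is (4).

For (5), substitute $a=\frac12-\frac\mu4$, $b=\frac12+\frac\mu2$ and $\bar\alpha=\frac12$. The three cases correspond to $b_0\le a$, $a\le b_0\le\bar\alpha$ and $\bar\alpha\le b_0$. The value at $\mu=0$ follows from Corollary 1. ∎
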